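# Identifiability of Private Data in Decentralized Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin and Ling proved that, in their decentralized matrix completion algorithm D-LMaFit, a passive malicious agent can solve the linear consensus equations for another agent's inputs only if it observes that agent and all of that agent's neighbors. They left open what it learns from the structure of these inputs. We show that this structure exposes agents at any distance. We assume exact arithmetic, known mixing matrices, a factorization rank $K\geqslant 2$, and nondegenerate initial iterations. The columns must have distinct sampling patterns, each with at least $K$ observed entries, not all zero, and at least two unobserved ones. The following then hold for almost every stepsize and initial point of the malicious agent. On every connected network, finitely many of its own iterates confine all observed entries to a finite list of candidates. If it scales its initial point by a large factor $t$, they determine these entries, up to the signs and order of the columns, within any given compact set of nondegenerate candidates. If its closed neighborhood is a zero forcing set, as on paths and cycles, the messages it receives give the same uniqueness among all full-rank runs, with no scaling and no prior bound. Finally, if it knows the sampling pattern and owner of every column, one least-squares problem built from polynomially many iterations recovers the observed columns up to sign with error $O(1/t)$.

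**Keywords** Decentralized algorithm · Matrix completion · Privacy · Identifiability

**Mathematics Subject Classification** 90C90 · 93B30 · 15A83

## 1 Introduction

Low-rank matrix completion is often applied to records that their holders do not wish to share, such as ratings or medical data. In *decentralized matrix completion*, the columns of the matrix are spread over a network of agents, who exchange only estimates of a common factor with their neighbors. Since no raw entry is transmitted, one may hope that a well-chosen network keeps the entries private.

Lin and Ling [7] studied this question for their algorithm D-LMaFit. They regard its consensus step as a linear system whose inputs are products of private matrices. Their main result [7, Theorem 5.4] says that a passive malicious agent $M$ can solve for the inputs of a group $\mathcal I$ if and only if

$$\mathcal I\cup\mathcal N_{\mathcal I}\subseteq \{M\}\cup\mathcal N_M. \tag{1.1}$$

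The inputs are arbitrary sequences in that theorem. Its authors therefore call the guarantee weak, and leave open the case of an agent that exploits their structure [7, Sect. 1.1 and Remark 5.5]. This paper treats the actual nonlinear algorithm and asks about the data themselves.

### 1.1 Our Contributions

We work in exact arithmetic with $K\geqslant2$, known mixing matrices, and the sampling and nondegeneracy conditions of Sect. 2. The observed values are arbitrary as long as no column is zero. For almost every stepsize and initial point of $M$, Theorem 5.1 proves three statements.

1. On **every connected network**, the observed entries of all agents are locally determined by finitely many iterates of $M$. Thus $M$ can form a finite list that contains them.
2. On every connected network, if $M$ scales its initial point sufficiently, these entries are **determined exactly, up to the signs and order of the columns**, within any given compact set of nondegenerate candidates.
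3. If $\{M\}\cup\mathcal N_M$ is a zero forcing set, the iterates seen by $M$ give the same uniqueness among all full-rank runs, without scaling or a prior bound.

Agent $M$ never deviates from the update rules. It need not know the other agents' sampling patterns or initial points. The ambiguity of signs and order is unavoidable.

The number of iterations in Theorem 5.1 is finite but not explicit. For known sampling patterns and owners, Theorem 5.4 gives an approximate linear reconstruction from $O(L^2K^2P)$ iterations, where $L$ is the number of agents and $P$ the number of columns. It also uses a scaled initial point.

The proof of Theorem 5.1 needs no convergence theory. Since the iterates are rational functions of the parameters, a field automorphism of $\mathbb C$ lets us replace the stepsize by a negative one, for which the algorithm diverges. Each column then contributes its own geometric sequences to the iterates of $M$, and their coefficients reveal the column.

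### 1.2 Related Work

D-LMaFit combines LMaFit [14] with a consensus step modeled on EXTRA [10]. The privacy analysis in [7] follows Yan et al. [15], and the same neighborhood condition governs the gradient recovery attack of Pasquini et al. [9].

The closest later result is due to El Mrini et al. [5], whose attack reaches agents that are not neighbors. For gossip averaging of constant inputs, they characterize the recoverable agents by a rank condition. For decentralized gradient descent, they model each gradient as a constant plus noise. Dekker et al. [4] and Yu et al. [16] recover private values from the secure neighborhood sums of colluding agents. These attacks rest on linear equations for the local values or updates. We use the exact law that generates the inputs, and need neither colluders nor a rank condition on the mixing matrices. With a central server, leakage through factor updates is known for matrix factorization [3] and power iteration [6].

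Several of our tools are classical. The reduction to a finite horizon by the Hilbert basis theorem is in the manner of Sontag [11]. Separating signals by their exponents goes back to Prony. Changing the embedding of a field to make an eigenvalue dominant is familiar from Tits [12]. Zero forcing sets [1] were used for the identifiability of linear networks in [13].

**Notations** We write $\|\cdot\|$ for the Euclidean or spectral norm, $X^\dagger$ for the pseudo-inverse, and $\Pi(X)=XX^\dagger$. The shift $S$ acts on sequences by $(Su)^k=u^{k+1}$. "Almost every" refers to Lebesgue measure.

## 2 Problem Statement

### 2.1 D-LMaFit

Let $(\mathcal V,\mathcal E)$ be a connected undirected network of $L\geqslant2$ agents, and let $\mathcal N_j$ be the set of neighbors of $j$. We use only the following consequences of [7, Assumption 4.1].

**Assumption 2.1** *(Mixing matrices)* The matrices $W,\widetilde W\in\mathbb R^{L\times L}$ are symmetric and nonnegative, and their rows sum to one. Their off-diagonal entries are positive on the edges and zero elsewhere.

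Column $p$ of the data matrix $D\in\mathbb R^{N\times P}$ belongs to an agent $j(p)$, its *owner*. Its *mask* $Q_p$ is the diagonal $0$–$1$ matrix with ones in the unobserved rows. Let $d_p$ be the column with its unobserved entries set to zero. Call a mask *admissible* if $2\leqslant\operatorname{rank}Q\leqslant N-K$.

**Assumption 2.2** *(Sampling)* We have $K\geqslant2$, and the masks are admissible and pairwise distinct.

For example, take the sizes $N=200$, $P=2000$, $K=4$ used in [7], and observe the entries independently with probability $0.2$. A union bound shows that Assumption 2.2 fails with probability below $10^{-11}$.

Agent $j$ holds a public iterate $X_j^k\in\mathbb R^{N\times K}$ and, for each of its columns, private vectors $y_p^k$ and $z_p^k$. The algorithm starts from $z_p^0=d_p$ and initial points $X_j^0$, $y_p^0$. Its local steps are

$$y_p^k=(X_{j(p)}^k)^\dagger z_p^{k-1},\qquad z_p^k=d_p+Q_p\Pi(X_{j(p)}^k)z_p^{k-1},\qquad k\geqslant1. \tag{2.1}$$

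Put $F_j^k=\sum_{j(p)=j}z_p^k(y_p^k)^{\mathrm T}$. Stack the blocks $X_j^k$ and $F_j^k$ into $\mathbf X^k$ and $\mathbf F^k$, on which $L\times L$ matrices act blockwise. With stepsize $\alpha>0$, the consensus step is

$$\mathbf X^{k+1}=(W-\alpha I)\mathbf X^k+(W-\widetilde W)\sum_{s=0}^{k-1}\mathbf X^s+\alpha\mathbf F^k,\qquad k\geqslant0. \tag{2.2}$$

The case $k=0$ is [7, (4.1)], and subtracting consecutive cases gives [7, (4.2)].

### 2.2 Malicious Agent

The agent $M$ follows (2.1) and (2.2). It knows $W,\widetilde W,\alpha,N,K,P$ and its own columns and initial points. Its columns and vectors $y_p^0$ are fixed throughout. The other agents and their columns are called *honest*. Let $\ell_j$ be the distance from $j$ to $M$.

A *configuration* $\theta$ collects everything unknown to $M$. It consists of a *pattern*, namely the owners and masks of the honest columns subject to Assumption 2.2, and of the honest values $d_p$, $y_p^0$, $X_j^0$. The configurations form a finite disjoint union of Euclidean spaces, one for each pattern. We impose no rank constraint on them.

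A run is *regular through time $T$* if $X_j^k$ has full column rank for all $j$ and $1\leqslant k\leqslant T$. It is *regular* if this holds for every $T$.

The iterates of agent $j$ before time $\ell_j$ depend on nothing held by $M$. We call $\theta$ *$\alpha$-proper* if $X_j^k$ has full column rank whenever $1\leqslant k<\ell_j$. This is our nondegeneracy condition. It holds for all but finitely many $\alpha$ if every honest $X_j^0-F_j^0$ has full column rank. Indeed, induction gives $(-\alpha)^{-k}X_j^k\to X_j^0-F_j^0$ as $\alpha\to\infty$, so the relevant Gram determinants are nonzero rational functions of $\alpha$.

## 3 Preliminaries

### 3.1 Response of the Network

Define $H(0)=I$ and

$$H(k+1)=(W-\alpha I)H(k)+(W-\widetilde W)\sum_{s=0}^{k-1}H(s). \tag{3.1}$$

By linearity, (2.2) gives

$$\mathbf X^k=H(k)\mathbf X^0+\alpha\sum_{s=0}^{k-1}H(k-1-s)\mathbf F^s. \tag{3.2}$$

Put

$$h_j(k)=H(k)_{jM},\qquad G(\zeta)=(\zeta-1)(\zeta+\alpha)I-\zeta W+\widetilde W,\qquad b_j(\zeta)=(\zeta-1)\,[\operatorname{adj}G(\zeta)]_{Mj}.$$

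Transforming (3.1) and using the symmetry of $G$, we obtain

$$\sum_{k\geqslant0}h_j(k)\zeta^{-k}=\frac{\zeta\, b_j(\zeta)}{\det G(\zeta)}. \tag{3.3}$$

Differencing (2.2) gives $G(S)\mathbf X=\alpha(S-1)\mathbf F$. Multiplying by the adjugate yields

$$V:=\alpha^{-1}(\det G)(S)X_M-b_M(S)F_M=\sum_{j\ne M}b_j(S)F_j. \tag{3.4}$$

Agent $M$ can compute $V^k$ from its own iterates up to time $k+2L$.

**Lemma 3.1** *Let $\omega_j=(W^{\ell_j})_{jM}>0$.*

*(a) We have $h_j(k)=0$ for $k<\ell_j$. For $k\geqslant\ell_j$, $h_j(k)$ is a polynomial in $\alpha$ with leading term $\omega_j\binom{k}{\ell_j}(-\alpha)^{k-\ell_j}$.*

*(b) Every coefficient of $b_j$ has degree at most $L-1-\ell_j$ in $\alpha$, and $b_j(0)$ has exactly this degree.*

*Proof* By (3.1), $H(k)$ equals $(W-\alpha I)^k$ plus a sum of products of fewer than $k$ factors, each equal to $W-\alpha I$ or $W-\widetilde W$. A nonzero contribution to the $(j,M)$ entry uses at least $\ell_j$ off-diagonal entries, which do not involve $\alpha$. This proves (a).

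For (b), write $G=sI+G_0$, where $s=\alpha(\zeta-1)$ and $G_0$ does not involve $\alpha$. For large $s$,

$$\operatorname{adj}G=\det(sI+G_0)\sum_{n\geqslant0}(-G_0)^ns^{-n-1}.$$

The $(M,j)$ entry therefore has degree at most $L-1-\ell_j$ in $s$, and the coefficient of that power is $[(-G_0)^{\ell_j}]_{Mj}$. At $\zeta=0$ we have $G_0=\widetilde W$, so this coefficient is nonzero. □

Call $j$ and $j'$ *twins* if $h_j(k)=h_{j'}(k)$, as polynomials in $\alpha$, for every $k$. Each agent is its own twin, and twins are equally far from $M$.

By Lemma 3.1, all but countably many $\alpha$ satisfy $h_j(k)\neq0$ for all $j$ and $k\geqslant\ell_j$. Take such an $\alpha$, a real $X$ of full column rank, and $X_M^0=tX$. For each fixed $k$,

$$X_j^k=t\,h_j(k)X+O(1)\qquad(t\to\infty), \tag{3.5}$$

uniformly on compact sets of $\alpha$-proper configurations. This follows from (3.2) by induction. The pseudo-inverses in (2.1) are bounded before time $\ell_j$ and are $O(1/t)$ from then on, so the $\mathbf F^s$ are bounded. In particular, for large $t$ the run is regular through any fixed time.

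### 3.2 Exponents of a Column

Let $X\in\mathbb R^{N\times K}$ have no vanishing $K\times K$ minor, and put $\Pi=\Pi(X)$. For an admissible mask $Q$, the matrix $\Pi Q\Pi$ has exactly $m=\min(K,\operatorname{rank}Q)\geqslant2$ nonzero eigenvalues

$$1>\mu_1\geqslant\dots\geqslant\mu_m>0,$$

with orthonormal eigenvectors $a_1,\dots,a_m$ in the range of $X$. In particular $\|Q\Pi\|<1$.

The *exponents* of $Q$ are the numbers $\mu_i$ and $\mu_i\mu_{i'}$ with $i\leqslant i'$. We call $X$ *separating* if its $K\times K$ minors are nonzero and the list of exponents of all admissible masks contains no repetition.

**Lemma 3.2** *(a) The separating matrices form an open dense set with null complement. On this set every exponent is analytic and has nonzero gradient.*

*(b) Fix an admissible $Q$ and a real vector $z$ with $d=(I-Q)z\neq0$. The separating matrices for which all the numbers*

$$\gamma_i=a_i^{\mathrm T}\Big(z-\frac{d}{1-\mu_i}\Big) \tag{3.6}$$

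*are nonzero also form an open dense set with null complement. Such a matrix can be chosen with $(\mu_1,\mu_2)$ in any given nonempty open subset of $\{1>\mu_1>\mu_2>0\}$.*

*Proof* Fix $Q$. Complete the $a_i$ to an orthonormal basis of the range of $X$, and put $\mu_i=0$ for $i>m$. Then

$$a_i=\sqrt{\mu_i}\,u_i+\sqrt{1-\mu_i}\,v_i,$$

where $u_1,\dots,u_m$ are orthonormal in the range of $Q$, $v_1,\dots,v_K$ are orthonormal in the range of $I-Q$, and $u_i=0$ for $i>m$. Conversely, any such vectors and any $\mu_1,\dots,\mu_m\in(0,1)$ define a subspace with these eigenpairs. Moreover,

$$\gamma_i=\sqrt{\mu_i}\,u_i^{\mathrm T}z-\frac{\mu_i}{\sqrt{1-\mu_i}}\,v_i^{\mathrm T}d.$$

A small change of the $\mu_i$ makes the exponents of $Q$ distinct. Both ranges have dimension at least two. Hence small rotations within them make all entries of $a_1,\dots,a_m$ nonzero and, in case (b), all $\gamma_i$ nonzero. These properties therefore hold on an open dense set, for all masks at once.

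On this set, multiply row $n$ of $X$ by a factor $s$. The $\mu_i$ are simple eigenvalues of the pencil $(X^{\mathrm T}QX,X^{\mathrm T}X)$, so

$$\frac{\mathrm d\mu_i}{\mathrm ds}\Big|_{s=1}=2(Q_{nn}-\mu_i)(a_i)_n^2. \tag{3.7}$$

If $Q_{nn}=1$ and $Q'_{nn}=0$, all exponents of $Q$ strictly increase and all exponents of $Q'$ strictly decrease. Any coincidence between two different masks can thus be removed by a small perturbation.

The sets in (a) and (b) are therefore open and dense. They are semialgebraic, so their complements are null. Formula (3.7) also gives the statement about gradients. The last claim follows from the converse construction above, density, and the continuity of eigenvalues. □

For a separating $X$ and a column with mask $Q$ and data $d$, put

$$e_i=Qa_i,\qquad g_i=X^\dagger a_i,\qquad \bar z=(I-Q\Pi)^{-1}d.$$

The vectors $e_i$ and $g_i$ are nonzero, and

$$Q\Pi=\sum_{i=1}^m e_ia_i^{\mathrm T},\quad a_i^{\mathrm T}Q\Pi=\mu_ia_i^{\mathrm T},\quad X^\dagger e_i=\mu_ig_i,\quad (I-Q)\bar z=d,\quad a_i^{\mathrm T}\bar z=\frac{a_i^{\mathrm T}d}{1-\mu_i}. \tag{3.8}$$

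If $z^k=\bar z+\sum_ic_i\mu_i^ke_i$, then

$$z^k(X^\dagger z^{k-1})^{\mathrm T}=\Big(\bar z+\sum_ic_i\mu_i^ke_i\Big)\Big(X^\dagger\bar z+\sum_ic_i\mu_i^kg_i\Big)^{\mathrm T}=B_1+\sum_\rho B_\rho\rho^k. \tag{3.9}$$

Here $\rho$ runs over the exponents of $Q$, and

$$(I-Q)B_{\mu_i}=c_i\,d\,g_i^{\mathrm T},\qquad B_{\mu_i^2}=c_i^2\,e_ig_i^{\mathrm T}. \tag{3.10}$$

If $c_i\ne0$, these two coefficients determine $d$ up to sign.

### 3.3 Complex Runs and Finite Horizon

We also run (2.1) and (2.2) with complex values. In that case $X^\dagger$ means $(X^{\mathrm T}X)^{-1}X^{\mathrm T}$, without conjugation. In the definitions of regular and proper, full column rank is replaced by $\det(X^{\mathrm T}X)\ne0$. Nothing changes for real matrices of full column rank.

Formulas (3.8)–(3.10) remain valid for complex $X$ near a separating matrix. The nonzero eigenvalues stay simple, and their eigenvectors vary continuously when normalized by $a_i^{\mathrm T}a_i=1$. Since $Q\Pi$ has rank at most $m$, the first identity in (3.8) is its spectral decomposition.

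**Lemma 3.3** *There is an integer $T=T(L,N,K,P)$ with the following property. Let $\mathcal B\subseteq\mathcal V$. If two regular complex runs have the same iterates $X_j^k$ for $j\in\mathcal B$ and $k\leqslant T$, then they have the same iterates for $j\in\mathcal B$ and all $k$.*

*Proof* Fix $\mathcal B$ and all owners and masks in both runs; there are finitely many choices. Regard all numerical parameters, including the mixing matrices, as variables. On the set where both runs are regular, each entry of each iterate is, by induction, a quotient of polynomials whose denominator does not vanish there.

Consider the numerators of the differences between corresponding iterates on $\mathcal B$. By the Hilbert basis theorem, finitely many of them generate the ideal generated by all of them. Take $T$ to be the latest time that occurs among these generators. □

We shall use two standard facts.

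**(F1)** Let $\mathbb K$ be a countable subfield of $\mathbb C$. Given two finite tuples of the same length, each algebraically independent over $\mathbb K$, some automorphism $\sigma$ of $\mathbb C$ fixes $\mathbb K$ pointwise and maps the first tuple to the second. It is obtained by extending both tuples to transcendence bases.

**(F2)** A constructible subset of $\mathbb C^n$, that is, a finite Boolean combination of algebraic sets, has the same closure in the Euclidean and Zariski topologies [8].

Applied to coordinates, an automorphism $\sigma$ preserves polynomial equations and inequations. Thus it maps regular runs to regular runs. By (F2), it also commutes with taking the Euclidean closure of a constructible set, although it need not be continuous.

## 4 Divergent Runs

In this section, fix a real configuration $\theta$ with $d_p\neq0$ for every honest column. Let $\mathbb K$ be the countable field generated by the entries of $W$, $\widetilde W$, $\theta$, and the vectors $d_p,y_p^0$ of $M$.

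### 4.1 A Negative Stepsize

By the Perron–Frobenius theorem, the eigenvalues of $W$ on $\mathbf 1^\perp$ lie in $[-1,1-2\delta]$ for some $\delta>0$. Choose a real $\alpha_*<-1$ that is transcendental over $\mathbb K$, and put

$$\lambda=1-\alpha_*,\qquad r=\lambda-\delta,\qquad q=r/\lambda<1.$$

We take $|\alpha_*|$ so large that $r>1$, that $\|W-\widetilde W\|\leqslant\delta(r-1)$, and that $r>\widetilde w_{jl}/w_{jl}$ on every edge. All runs in this section use the stepsize $\alpha_*$.

By (3.1), $H(k)\mathbf 1=\lambda^k\mathbf 1$. On the invariant subspace $\mathbf 1^\perp$ we have $\|W-\alpha_*I\|\leqslant r-\delta$, and induction in (3.1) gives $\|H(k)\|\leqslant r^k$ there. Hence

$$\|H(k)-\lambda^k\mathbf 1\mathbf 1^{\mathrm T}/L\|\leqslant r^k,\qquad \|H(k)\|\leqslant\lambda^k. \tag{4.1}$$

We say that a run *escapes with limit $\bar X$* if it is regular and $X_j^k=\lambda^k\bar X+O(r^k)$ for every $j$ as $k\to\infty$.

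**Lemma 4.1** *Let $X_*$ be separating, and let $\theta^\circ$ be a complex $\alpha_*$-proper configuration. There are a neighborhood $U$ of $\theta^\circ$ and constants $C,t_1$ with the following property. For every configuration in $U$ and every complex $t$ with $|t|\geqslant t_1$, the run from $X_M^0=tX_*$ escapes with some limit $\bar X$, and for all $j,p,k$,*

$$\|z_p^k\|\leqslant C,\qquad\|X_j^k-th_j(k)X_*\|\leqslant C\lambda^k, \tag{4.2}$$

$$\|\bar X-tX_*/L\|\leqslant C,\qquad \|X_j^k-\lambda^k\bar X\|\leqslant C|t|r^k. \tag{4.3}$$

*Proof* The numbers $\lambda^{-k}h_j(k)$ with $k\geqslant\ell_j$ are nonzero by Lemma 3.1 and transcendence. They tend to $1/L$ by (4.1), so they lie in a compact subset of $\mathbb R\setminus\{0\}$. Consequently there are $\varepsilon>0$, $\beta<1$ and $C_0$ with the following property. Every complex $\Xi$ within distance $\varepsilon$ of one of the matrices $\lambda^{-k}h_j(k)X_*$, $k\geqslant\ell_j$, satisfies

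$$\det(\Xi^{\mathrm T}\Xi)\ne0,\qquad\|\Xi^\dagger\|\leqslant C_0,\qquad\|Q\Pi(\Xi)\|\leqslant\beta\ \text{ for every admissible }Q.$$

Choose a bounded neighborhood $U$ of $\alpha_*$-proper configurations on which the quantities $z_p^k$ and $F_j^k$ of each agent $j$ are bounded for $k<\max(\ell_j,1)$. These quantities do not depend on $t$. We prove by induction on $k$ that

$$\|t^{-1}\lambda^{-k}X_j^k-\lambda^{-k}h_j(k)X_*\|\leqslant\varepsilon\qquad\text{whenever }k\geqslant\ell_j. \tag{4.4}$$

This is clear for $k=0$. Suppose that it holds at all times before $k$, and let $|t|\geqslant1$. For a column of agent $j$ and $\max(\ell_j,1)\leqslant s<k$, we have

$$\|z_p^s\|\leqslant\|d_p\|+\beta\|z_p^{s-1}\|,\qquad \|(X_j^s)^\dagger\|\leqslant C_0\lambda^{-s}.$$

Thus $\|z_p^s\|\leqslant C_1$ and $\|\mathbf F^s\|\leqslant C_1\lambda^{-s}$ for all $s<k$, with $C_1$ independent of $k$ and $t$. Now (3.2) and (4.1) give the second bound in (4.2) at time $k$, with $C$ independent of $k$ and $t$. This implies (4.4) once $|t|\geqslant C/\varepsilon$. The run is therefore regular and satisfies (4.2).

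Finally, put

$$\bar X=\frac1L\sum_j\Big(X_j^0+\alpha_*\sum_{s\geqslant0}\lambda^{-1-s}F_j^s\Big).$$

The first bound in (4.3) is immediate. By (3.2) and (4.1), $\|X_j^k-\lambda^k\bar X\|$ is at most a constant times

$$|t|r^k+\sum_{s<k}r^{k-1-s}\lambda^{-s}+\sum_{s\geqslant k}\lambda^{k-1-2s},$$

which gives the second. □

### 4.2 Reading a Column from a Divergent Run

The coefficients in (3.10) reach $M$ multiplied by a factor that depends on the unknown owner. To identify this factor, define the rational functions

$$R_{jj'}=\frac{b_j}{b_{j'}},\qquad \kappa_{jj'}(\mu)=\frac{R_{jj'}(\mu/\lambda)^2}{R_{jj'}(\mu^2/\lambda)}.$$

**Lemma 4.2** *If $j$ and $j'$ are twins, then $\kappa_{jj'}=1$. Otherwise $\kappa_{jj'}$ is not constant.*

*Proof* The first claim follows from (3.3). Suppose that $\kappa_{jj'}$ is constant, and put $f(\mu)=R_{jj'}(\mu/\lambda)$. Then $2\operatorname{ord}_\mu f=\operatorname{ord}_{\mu^2}f$ for every $\mu\ne0$. Taking repeated square roots shows that the order of $f$ at any nonzero point is divisible by every power of two. Hence $f$, and with it $R_{jj'}$, is a monomial.

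Letting $\zeta\to\infty$ in (3.3) gives

$$R_{jj'}(\zeta)=(\omega_j/\omega_{j'})\,\zeta^{\ell_{j'}-\ell_j}.$$

By (4.1), the functions in (3.3) all have a simple pole at $\lambda$ with the same residue. Therefore $R_{jj'}(\lambda)=1$. As $\lambda$ is transcendental over $\mathbb K$, this forces $\ell_j=\ell_{j'}$ and $R_{jj'}=1$. Thus $h_j(k)=h_{j'}(k)$ at $\alpha_*$, and by transcendence they are equal as polynomials. □

We say that a configuration $\theta'$ *matches column $p$* of $\theta$ if it has a column with mask $Q_p$ and data $\pm d_p$ whose owner is a twin of $j(p)$. It *matches $\theta$* if it matches every honest column. Since the masks are distinct and $P$ is fixed, this pairs the columns of the two configurations bijectively.

**Lemma 4.3** *Suppose that $\theta$ is $\alpha_*$-proper, and let $p$ be an honest column. There are a separating matrix $X_*$, with entries algebraically independent over $\mathbb K(\alpha_*)$, and a number $t_*$ with the following property. Let $X_M^0=tX_*$, where $t\in\mathbb C$ and $|t|\geqslant t_*$. Then the run of $\theta$ escapes, and every complex configuration whose run escapes and has the same sequence $(X_M^k)_{k\geqslant0}$ matches column $p$.*

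*Proof* **Step 1:** *Choice of $X_*$.* Write $Q=Q_p$, $d=d_p$ and $\ell=\ell_{j(p)}\geqslant1$. The vector $z=z_p^{\ell-1}$ is real, does not depend on $X_M^0$, and satisfies $(I-Q)z=d$. By Lemmas 3.2 and 4.2, there is a nonempty open set of separating matrices for which the eigenvalues of this mask satisfy

$$|\mu_i|^2>q,\qquad b_j(\mu_i/\lambda)\,b_j(\mu_i^2/\lambda)\ne0,\qquad\gamma_i\ne0\qquad(i=1,2,\ j\in\mathcal V), \tag{4.5}$$

$$\kappa_{jj'}(\mu_1)\ne\kappa_{jj'}(\mu_2)\qquad\text{whenever $j$ and $j'$ are not twins}. \tag{4.6}$$

Choose $X_*$ in this set with entries algebraically independent over $\mathbb K(\alpha_*)$.

By Lemma 4.1, for large $|t|$ the run of $\theta$ escapes with a limit $\bar X$ such that $L\bar X/t\to X_*$. From now on, all objects of Sect. 3.2 are evaluated at $\bar X$. Projections and exponents are unchanged by scaling. Hence, for large $|t|$, conditions (4.5) and (4.6) still hold, all exponents are distinct, and $\|Q'\Pi\|<1$ for every admissible $Q'$.

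**Step 2:** *Expansion of the iterates.* Consider any run that escapes with limit $\bar X$, and any honest column of it, with owner $j$. In this step $Q$, $d$ and the spectral quantities refer to that column. We have

$$\Pi(X_j^k)=\Pi+O(q^k),\qquad\lambda^k(X_j^k)^\dagger=\bar X^\dagger+O(q^k).$$

The recursion (2.1) is eventually a uniform contraction, so $z^k$ is bounded. Therefore

$$z^k=d+Q\Pi z^{k-1}+\epsilon^k,\qquad \epsilon^k=Q\big(\Pi(X_j^k)-\Pi\big)z^{k-1}=O(q^k).$$

Put $\xi_i^k=a_i^{\mathrm T}(z^k-\bar z)$. By (3.8),

$$\xi_i^k=\mu_i\xi_i^{k-1}+a_i^{\mathrm T}\epsilon^k,\qquad z^k=\bar z+\sum_i\xi_i^{k-1}e_i+\epsilon^k.$$

If $|\mu_i|>q$, then $\xi_i^{k-1}=c_i\mu_i^k+O(q^k)$, where

$$c_i=\mu_i^{-\ell_j}\xi_i^{\ell_j-1}+\sum_{k\geqslant\ell_j}\mu_i^{-k-1}a_i^{\mathrm T}\epsilon^k. \tag{4.7}$$

If $|\mu_i|\leqslant q$, then $\xi_i^k=O(kq^k)$, and we put $c_i=0$. Thus $z^k=\bar z+\sum_ic_i\mu_i^ke_i+O(kq^k)$.

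Substituting (3.9) into (3.4), we obtain a constant matrix $B$ such that

$$\lambda^kV^k=B+\sum_{p'\text{ honest}}\ \sum_{\rho}b_{j(p')}(\rho/\lambda)\,B_{p',\rho}\,\rho^k+O(kq^k), \tag{4.8}$$

where $\rho$ runs over the exponents of $Q_{p'}$. If a finite sum of geometric sequences with distinct ratios is $O(kq^k)$, then every ratio of modulus greater than $q$ has coefficient zero. Hence the sequence $(X_M^k)$ determines the coefficient in (4.8) of every $\rho$ with $|\rho|>q$.

**Step 3:** *The amplitudes of column $p$ are nonzero.* Consider (4.7) for column $p$ of $\theta$ and $i=1,2$, and let $|t|\to\infty$. By (4.2) and (4.3), we have $\|\epsilon^k\|\leqslant C'q^k$ for $k\geqslant\ell$, with $C'$ independent of $t$. For each fixed $k\geqslant\ell$, both $\Pi(X_{j(p)}^k)$ and $\Pi$ tend to $\Pi(X_*)$, so $\epsilon^k\to0$.

Since $|\mu_i|>\sqrt q$, the series in (4.7) tends to zero by dominated convergence. By (3.8), the first term is $\mu_i^{-\ell}\gamma_i$, which has a nonzero limit. Hence $c_1c_2\ne0$ for large $|t|$. This fixes $t_*$, which does not depend on the competing configuration.

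**Step 4:** *Comparison.* Let $\theta'$ have an escaping run with the same sequence $(X_M^k)$. Its limit is then $\bar X$, so (4.8) applies to both runs. For $\theta$, the coefficient of $\mu_1^2$ is nonzero by (3.10), (4.5) and Step 3. No other mask has this exponent. Therefore $\theta'$ has an honest column with mask $Q_p$, which is unique by Assumption 2.2.

Let $j'$, $d'$ and $c_i'$ be its owner, data and amplitudes, and put $j=j(p)$. Comparing the coefficients of $\mu_i$ and $\mu_i^2$ by means of (3.10) gives

$$b_j(\mu_i/\lambda)c_i\,d_p=b_{j'}(\mu_i/\lambda)c_i'\,d',\qquad b_j(\mu_i^2/\lambda)c_i^2=b_{j'}(\mu_i^2/\lambda)c_i'^2\qquad(i=1,2).$$

It follows that $d'=\eta d_p$ for a scalar $\eta$, and that

$$\eta^2=\kappa_{jj'}(\mu_1)=\kappa_{jj'}(\mu_2).$$

By (4.6), $j$ and $j'$ are twins. Lemma 4.2 then gives $\eta=\pm1$. □

## 5 Recovery of the Private Data

### 5.1 Main Results

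We now return to positive stepsizes. Let $T$ be as in Lemma 3.3, and call $(X_M^0,\dots,X_M^T)$ the *transcript*.

Starting from a set of agents, repeatedly apply the following rule: if an agent in the set has exactly one neighbor outside the set, add that neighbor. The initial set is a *zero forcing set* if this process reaches all of $\mathcal V$.

**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold, and let $\theta$ be any real configuration with $d_p\ne0$ for every honest column. For almost every $(\alpha,X)\in(0,\infty)\times\mathbb R^{N\times K}$ such that $\theta$ is $\alpha$-proper, the run of $\theta$ from $X_M^0=X$ is regular and the following statements hold.*

1. *Let $X_M^0=X$. Every configuration sufficiently close to $\theta$ that produces the same transcript has the same vectors $d_p$.*
2. *For every compact set $\mathcal K$ of $\alpha$-proper configurations there is $t_0$ such that, if $X_M^0=tX$ and $t\geqslant t_0$, then every configuration in $\mathcal K$ that produces the same transcript as $\theta$ matches $\theta$.*
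3. *Let $X_M^0=X$, and suppose that $\{M\}\cup\mathcal N_M$ is a zero forcing set. Every configuration whose run is regular and has the same iterates $X_j^k$ as the run of $\theta$, for $j\in\{M\}\cup\mathcal N_M$ and $k\leqslant T$, matches $\theta$.*

*Proof* Let $\mathbb K$ and $\alpha_*$ be as in Sect. 4. Almost every $(\alpha,X)$ has entries that are algebraically independent over $\mathbb K$. Fix such a pair for which $\theta$ is $\alpha$-proper. By (F1), $\theta$ is also $\alpha_*$-proper.

There are finitely many columns, so it suffices to prove each statement for one honest column $p$. Let $X_*$ be given by Lemma 4.3 for this column.

**Part I:** *Regularity and statement 1.* Apply Lemma 4.1 with $\theta^\circ=\theta$ to obtain $U$, and fix an integer $t$ large enough for Lemmas 4.1 and 4.3. By (F1), some automorphism $\sigma$ over $\mathbb K$ maps $(\alpha,X)$ to $(\alpha_*,tX_*)$. It fixes $\theta$. The run of $\theta$ from $(\alpha_*,tX_*)$ is regular, and hence so is its run from $(\alpha,X)$.

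Let $\mathcal C$ be the set of complex configurations with the pattern of $\theta$ that satisfy three conditions:

- their run from $(\alpha,X)$ is regular through time $T$;
- they produce the transcript of $\theta$;
- they do not match column $p$.

This set is constructible, and $\sigma\mathcal C$ is the corresponding set for $(\alpha_*,tX_*)$. Every configuration in $U$ has an escaping run from $(\alpha_*,tX_*)$. If it produces the transcript of $\theta$, then it produces the whole sequence $(X_M^k)$ by Lemma 3.3, and it matches $p$ by Lemma 4.3. Thus $U$ does not meet $\sigma\mathcal C$.

It follows from (F2) that $\theta$ is not in the closure of $\mathcal C$. Near $\theta$, all runs are regular through time $T$, and matching $p$ means having the same $d_p$. This proves statement 1.

**Part II:** *Statement 2.* Suppose that there are $t_n\to\infty$ and $\theta_n\in\mathcal K$ such that $\theta_n$ produces the transcript of $\theta$ from $X_M^0=t_nX$ but does not match $p$. Passing to a subsequence, we may assume that the $\theta_n$ have a common pattern and converge to some $\theta'\in\mathcal K$. By (3.5), the runs of $\theta$ and $\theta_n$ are regular through time $T$ for large $n$.

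Now let $\mathcal C$ be the set of complex pairs $(\tau,\vartheta)$, with $\tau\ne0$ and $\vartheta$ of this pattern, such that:

- the runs of $\theta$ and $\vartheta$ from $(\alpha,X/\tau)$ are regular through time $T$;
- they have the same transcript;
- $\vartheta$ does not match $p$.

This set is constructible, and $(0,\theta')$ lies in its closure.

Choose an automorphism $\sigma$ over $\mathbb K$ that maps $(\alpha,X)$ to $(\alpha_*,X_*)$. The complex configuration $\sigma\theta'$ is $\alpha_*$-proper. By (F2), $\sigma\mathcal C$ contains points $(\tau,\vartheta)$ arbitrarily close to $(0,\sigma\theta')$. For a sufficiently close point, Lemma 4.1 with $\theta^\circ=\sigma\theta'$ shows that the run of $\vartheta$ from $(\alpha_*,X_*/\tau)$ escapes. Lemmas 3.3 and 4.3 then show that $\vartheta$ matches $p$, which contradicts $(\tau,\vartheta)\in\sigma\mathcal C$.

**Part III:** *Statement 3.* Let $\theta'$ be a configuration as in the statement. By Lemma 3.3, its iterates agree with those of $\theta$ on $\{M\}\cup\mathcal N_M$ at all times. Apply the automorphism of Part I. Let $X_j'^k$ and $F_j'^k$ belong to the regular complex run of $\sigma\theta'$, and let $\bar X$ be the limit of the escaping run of $\theta$.

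Put $E_j^k=X_j'^k-\lambda^k\bar X$. Since $G(\lambda)\mathbf 1=0$,

$$G(S)\mathbf E=\alpha_*(S-1)\mathbf F'. \tag{5.1}$$

Let $\mathcal B$ be the set of agents with $E_j^k=O(r^k)$. It contains $\{M\}\cup\mathcal N_M$. For $j\in\mathcal B$, we have $\Pi(X_j'^k)\to\Pi(\bar X)$. The recursions (2.1) of agent $j$ are therefore eventually uniform contractions, and $F_j'^k=O(\lambda^{-k})$.

Suppose that some $j\in\mathcal B$ has exactly one neighbor $l\notin\mathcal B$. Row $j$ of (5.1) gives

$$w_{jl}E_l^{k+1}-\widetilde w_{jl}E_l^k=O(r^k).$$

Since $\widetilde w_{jl}/w_{jl}<r$, it follows that $E_l^k=O(r^k)$, a contradiction. The zero forcing assumption therefore implies $\mathcal B=\mathcal V$, so the run of $\sigma\theta'$ escapes. By Lemma 4.3, $\sigma\theta'$ matches $p$. As $\sigma$ fixes $d_p$, so does $\theta'$. □

**Corollary 5.2** *In the setting of statement 1, the transcript determines a finite list of candidates for the pattern and all observed entries, and the true ones are on this list.*

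*Proof* Let $\mathcal A$ be the set of real configurations whose runs are regular through time $T$ and produce the transcript. Let $\mathcal A_0$ consist of the points of $\mathcal A$ near which $(d_p)_p$ is constant on $\mathcal A$. This set is defined from information that $M$ has, and it contains $\theta$ by Theorem 5.1.

By the Tarski–Seidenberg theorem, $\mathcal A_0$ is semialgebraic, so it has finitely many connected components [2]. The pattern and the vectors $d_p$ are constant on each of them. □

We give two examples. On a path with $L\geqslant3$ and $M$ at one end, no honest agent satisfies (1.1). However, statement 3 applies, and no two distinct agents are twins. Under the hypotheses of Theorem 5.1, $M$ therefore learns the mask, the owner and, up to sign, the observed entries of every column.

Next, take a star with $L\geqslant4$ and equal edge weights, and let $M$ be a leaf. The linear equations involve the other leaves only through the sum of their inputs, so they cannot separate even constant inputs. Statements 1 and 2 still separate all their columns.

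**Remark 5.3** The conclusion "up to signs and order" cannot be improved. Replacing $(d_p,y_p^0)$ by $(-d_p,-y_p^0)$, or permuting the columns of one agent, changes no public iterate. Distinctness of the masks cannot simply be dropped either, since two columns of one agent with the same mask can be mixed by any rotation. If the data are known to be nonnegative, the sign ambiguity disappears. If the observed entries have a unique completion of rank at most $K$, then matching $\theta$ determines all of $D$ up to the signs and order of its columns.

### 5.2 Linear Reconstruction Algorithm

Suppose now that $M$ knows the pattern. Put $n=PK(K+3)/2$, which bounds the total number of exponents of the honest columns. Writing $b_j(\zeta)=\sum_sb_{j,s}\zeta^s$, define

$$\psi_{j,\rho}(k)=\sum_sb_{j,s}\frac{\rho^{k+s}}{h_j(k+s)},\qquad k\geqslant L.$$

In this subsection, all spectral quantities are evaluated at the real matrix $X$.

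**Algorithm 1: Linear reconstruction**

**Step 1:** Start from $X_M^0=tX$ and follow D-LMaFit for $L^2n+3L$ iterations. Compute $V^k$ from (3.4) for $L\leqslant k<L+L^2n$.

**Step 2:** For these $k$, find a least-squares solution $(\hat B_j,\hat B_{p,\rho})$ of

$$tV^k=\sum_{j\ne M}\psi_{j,1}(k)\hat B_j+\sum_{p\text{ honest}}\ \sum_\rho\psi_{j(p),\rho}(k)\hat B_{p,\rho}, \tag{5.2}$$

where $\rho$ runs over the exponents of $Q_p$.

**Step 3:** For each honest column, use the quantities $\mu_1,e_1,g_1$ of its mask to compute

$$\hat c=\frac{|e_1^{\mathrm T}\hat B_{p,\mu_1^2}\,g_1|^{1/2}}{\|e_1\|\,\|g_1\|},\qquad \hat d_p=\frac{(I-Q_p)\hat B_{p,\mu_1}g_1}{\hat c\,\|g_1\|^2}.$$

**Theorem 5.4** *Let Assumptions 2.1 and 2.2 hold, and let $\theta$ be a real configuration with $d_p\neq0$ for every honest column, whose pattern is known to $M$. For almost every $(\alpha,X)$ such that $\theta$ is $\alpha$-proper, the output of Algorithm 1 satisfies*

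$$\min\big(\|\hat d_p-d_p\|,\ \|\hat d_p+d_p\|\big)=O(1/t)\qquad(t\to\infty)$$

*for every honest column. The implied constant may depend on all parameters other than $t$.*

*Proof* **Step 1:** *The equations hold up to $O(1/t)$.* By Lemmas 3.1 and 3.2, we may assume that (3.5) applies, that $X$ is separating, and that $\gamma_1\ne0$ for each honest column, with $z=z_p^{\ell_{j(p)}-1}$ in (3.6).

Let $j=j(p)$. For fixed $k\geqslant\ell_j$, (3.5) gives

$$\Pi(X_j^k)=\Pi(X)+O(1/t),\qquad t(X_j^k)^\dagger=X^\dagger/h_j(k)+O(1/t).$$

By (2.1) and (3.8),

$$z_p^k=\bar z+\sum_ic_i\mu_i^ke_i+O(1/t),\qquad c_i=\mu_i^{-\ell_j}\gamma_i.$$

Since $L>\ell_j$, formulas (3.4) and (3.9) show that the matrices $B_{p,\rho}$ and $B_j=\sum_{j(p)=j}B_{p,1}$ satisfy (5.2) with error $O(1/t)$.

Write the scalar coefficient matrix of (5.2) as $[\Psi_0,\Psi(X)]$. The block $\Psi_0$ consists of the $L-1$ columns $\psi_{j,1}$ and does not depend on $X$. We shall show that, for almost every $(\alpha,X)$, the columns of $\Psi(X)$ are linearly independent modulo the range of $\Psi_0$. Then the $\hat B_{p,\rho}$ are fixed linear functions of the left side of (5.2), so $\hat B_{p,\rho}=B_{p,\rho}+O(1/t)$. The theorem follows from (3.10) and $c_1\neq0$.

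**Step 2:** *Independence for $L$ choices of $X$ at once.* By Lemma 3.2(a), almost every tuple $X^{(1)},\dots,X^{(L)}$ consists of separating matrices whose exponents are all distinct from one another. Fix such a tuple, and consider

$$[\Psi(X^{(1)}),\dots,\Psi(X^{(L)})]. \tag{5.3}$$

Its entries are rational functions of $\alpha$. By Lemma 3.1, as $\alpha\to\infty$,

$$\psi_{j,\rho}(k)=\frac{b_j(0)(-\alpha)^{\ell_j}}{\omega_j}\,(-\alpha)^{-k}\,\frac{\rho^k}{\binom{k}{\ell_j}}\,\big(1+O(1/\alpha)\big).$$

After rescaling its rows and columns, (5.3) therefore converges to the matrix with entries

$$\rho^k\binom{k}{L-1}\Big/\binom{k}{\ell_j}.$$

Each quotient of binomial coefficients is a nonzero polynomial in $k$ of degree less than $L$. There are at most $Ln$ columns, and their ratios $\rho$ are distinct and nonzero.

A linear combination of these sequences satisfies a linear recurrence of order at most $L^2n$. If it vanishes at $L^2n$ consecutive integers, it vanishes from then on, and so all its coefficients are zero. Hence (5.3) has full column rank for large $\alpha$, and therefore for all but finitely many $\alpha$.

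**Step 3:** *Independence modulo $\Psi_0$.* Suppose that (5.3) has full column rank. If the ranges of all its $L$ blocks met the range of $\Psi_0$ nontrivially, the latter would have dimension at least $L$, which is impossible. So at least one $X^{(i)}$ has the property required in Step 1.

For fixed $\alpha$, let $\mathcal Z_\alpha$ be the semialgebraic set of matrices $X$ without this property. By Step 2 and Fubini's theorem, the Cartesian power $\mathcal Z_\alpha^L$ is null for almost every $\alpha$. Then $\mathcal Z_\alpha$ itself is null. □

## 6 Conclusion

Condition (1.1) decides whether the consensus step of D-LMaFit can be inverted for arbitrary inputs, but its failure does not protect the data that actually generate those inputs. Under the assumptions of Theorem 5.1, one passive agent confines all observed entries to a finite list on every connected network. With a large initial point and a compact set of nondegenerate candidates, or under a zero forcing condition, it determines them up to the signs and order of the columns.

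Three questions remain. We do not know whether statement 3 of Theorem 5.1 holds on every connected network. We have no explicit bound on the horizon $T$ for exact recovery. Finally, all our results assume exact arithmetic, and we make no claim about the conditioning of (5.2) or about reconstruction from noisy messages.
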